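# Overtrained Physics-Informed Neural Networks Move the Singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) are known to be inconsistent for the Poisson equation on a punctured circle: the solution has a kink, and the population loss stays away from zero. The empirical loss can still be driven to zero, and we determine what a wide tanh network then computes. With $N$ independent uniform collocation points, it develops exactly one kink, of the correct size, at a uniformly random location. We identify this location up to $N^{-1+o(1)}$ as the maximizer of a Blaschke product of the samples. We then remove the samples within distance $\delta$ of the puncture and find a sharp transition at
$$\delta=\sqrt{42\,\zeta(3)}\,(\pi/2)^{1/3}\,N^{-2/3}(\log N)^{-1/2}.$$
Below this value the hole is ignored. Above it the network converges uniformly to the true solution, while its population loss tends to infinity.

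## 1 Introduction

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and consider the Dirichlet problem
$$u''=f\ \text{ on }\mathbb T\setminus\{0\},\qquad u(0)=0. \tag{1}$$
Throughout, $f$ is real-analytic on $\mathbb T$ with $\int f\ne0$, and integrals over subsets of $\mathbb T$ use the measure $dx/2\pi$. The solution $u^*$ is continuous and has a kink at the puncture. Given a finite set $\mathcal Y$ of collocation points, the population and empirical PINN losses are
$$L(u)=u(0)^2+\int|u''-f|^2,\qquad \hat L(u)=u(0)^2+\frac1{|\mathcal Y|}\sum_{y\in\mathcal Y}|u''(y)-f(y)|^2. \tag{2}$$

Cheng, Chen and Lin [1] characterized when a wide PINN is *consistent*, meaning that $L$ tends to zero at suitable stopping times. Problem (1) with $f=2$ is their example of inconsistency. A smooth periodic function has $\int u''=0$, so $L(u)\ge4$. At any fixed training time, their estimator tends to the zero function as the width and sample size grow.

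This obstruction does not affect $\hat L$. If training continues, the residual $f-u''$ tends to zero at every sample while keeping the mean $\int f$. That mass has to go somewhere between the samples.

*Question: When the inconsistent PINN is trained to zero empirical loss, what function does it converge to?*

Existing work on overfitting does not decide this. Doumèche, Biau and Boyer [2] construct networks with vanishing empirical loss and large population loss, and Langer [3] proves that empirical minimizers are not unique. Neither identifies the minimizer that training selects. Andersen and Matsubara [4] observe numerically that failing PINNs have residuals which are small only at the samples.

Other analyses concern different regimes. Luo and Zhou [5] describe a wrong limit of residual minimization at the population level. Bona-Pellissier et al. [6] prove consistency of regularized kernel methods for targets that the kernel can approximate, which excludes $u^*$.

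### 1.1 Our contributions

The main theorem (**Theorem 3.3**) shows that *the residual condenses at a single random point*. We prove it for kernels with stretched-exponential spectrum, and transfer it to wide tanh networks in **Theorem 5.2**. To our knowledge, it is the first identification of the limit of an inconsistent PINN trained to interpolation. The other results are as follows.

(1) We find the sharp width, including the constant, of the sampling hole that attracts the kink to the puncture (**Theorem 3.5**). In particular, consistency is not necessary for convergence to the solution.

(2) On the equispaced samples used in the experiment of [1], continued training recovers $u^*$ (**Proposition 5.3**).

(3) With Sobolev kernels and independent samples, no kink forms (**Proposition 5.4**).

| Kernel | Samples | Training | Limit for $f=2$ |
|---|---|---|---|
| tanh | independent | fixed time | $0$, by [1] |
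| tanh | independent | to zero loss | kink at a uniform point |
| tanh | independent, hole above threshold | to zero loss | $u^*$ |
| tanh | grid without the puncture | to zero loss | $u^*$ |
| Sobolev | independent | to zero loss | no kink |

Table 1: Outcomes for problem (1).

## 2 Background

### 2.1 Moving the Puncture

Let $G$ be the periodic function equal to $x(x-2\pi)/2$ on $[0,2\pi]$. It is Lipschitz, and $G''=1-2\pi\delta_0$. Let $v$ be the analytic periodic solution of $v''=f-\int f$, $v(0)=0$. For $\xi\in\mathbb T$, put
$$u^\xi(x)=v(x)+\big(G(x-\xi)-G(-\xi)\big)\int f .$$
This function vanishes at $0$, has a kink at $\xi$, and solves $u''=f$ elsewhere. Thus $u^0=u^*$.

### 2.2 Physics-Informed Kernel Gradient Flow

We write $g_n=\int g(x)e^{-inx}$ for Fourier coefficients, and $|x|$ for the distance to $0$ in $\mathbb T$. A kernel $K(x,y)=\sum_n\lambda_ne^{in(x-y)}$ with $\lambda_n=\lambda_{-n}>0$ has a reproducing kernel Hilbert space $\mathcal H$ with norm $\|u\|_{\mathcal H}^2=\sum|u_n|^2/\lambda_n$.

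Let $\hat u_t$ be the gradient flow of $\hat L$ in $\mathcal H$, started at zero. Write $\hat L(u)=|\mathsf Su-d|^2$, where the sampling operator $\mathsf S$ is surjective. Then
$$\hat u_t=(I-e^{-2t\mathsf S^*\mathsf S})\,\hat u_\infty, \tag{3}$$
where $\hat u_\infty$ is the element of least norm with zero empirical loss.

Constants $c,C>0$ do not depend on $N$, which is always large. "With high probability" (w.h.p.) means with probability tending to one.

## 3 Main Results

**Assumption 3.1.** For some $\alpha>0$, $0<\theta<1$ and $\beta\le4$, we have $\lambda_n\asymp(1+|n|)^\beta e^{-\alpha|n|^\theta}$.

These are periodic Gevrey kernels; see [7] for their Euclidean counterparts.

**Definition 3.2.** Let $h=\frac{\alpha\theta}2(N/2)^{\theta-1}$, $a=\pi/(4h)$, and
$$b(z)=\tanh(az)\prod_{k\ge1}\tanh\big(a(2\pi k+z)\big)\tanh\big(a(2\pi k-z)\big).$$
For independent uniform samples $Y_1,\dots,Y_N$, let $\xi_N$ maximize $\prod_j|b(x-Y_j)|$ over $x\in\mathbb T$, with ties broken uniformly at random.

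By rotation invariance, $\xi_N$ is uniform on $\mathbb T$. The function $b$ is holomorphic for $|\operatorname{Im}z|<2h$, where its only zeros are simple zeros at $2\pi\mathbb Z$. It satisfies $b(z+2\pi)=-b(z)$, and $|b|=1$ on the lines $|\operatorname{Im}z|=h$. Thus $b$ is a Blaschke factor of the periodic strip of half-width $h$.

### 3.1 Condensation of the Residual

**Theorem 3.3. (A single random kink)** *Suppose that Assumption 3.1 holds, and let $\mathcal Y=\{Y_1,\dots,Y_N\}$ and $\eta>0$. With high probability, the following hold for all $T\in[e^{\alpha N^\theta},\infty]$:*

*(1) $\|\hat u_T-u^{\xi_N}\|_\infty\le N^{-1+\eta}$;*

*(2) $|\hat u_T''(x)-f(x)|\le e^{-\frac14\log^2N}$ whenever $|x-\xi_N|\ge N^{-1+\eta}$;*

*(3) $L(\hat u_T)\ge N^{1-\eta}$.*

*In particular, $\hat u_T$ converges in law in $C(\mathbb T)$ to $u^U$, where $U$ is uniform on $\mathbb T$.*

*Remark* 3.4. For $f=2$ we have $\mathbb Eu^U=0$. The limit found in [1] is therefore the mean of the overtrained limit.

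### 3.2 A Sharp Threshold for Recovery

**Theorem 3.5. (Critical hole)** *Suppose that Assumption 3.1 holds, and put*
$$\delta_N=\frac2\theta\sqrt{\frac{14\,\zeta(3)(1-\theta)\,h}{N\log N}} .$$
*Fix $\gamma>0$, and let $\delta=\gamma\delta_N$ and $\mathcal Y=\{Y_j:|Y_j|>\delta\}$.*

*(1) If $\gamma<1$, all conclusions of Theorem 3.3 hold, with the same point $\xi_N$.*

*(2) If $\gamma>1$, then with high probability, for all $T\in[e^{\alpha N^\theta},\infty]$,*
$$\|\hat u_T-u^*\|_\infty\le C\delta,\qquad L(\hat u_T)\ge1/\delta .$$

*Remark* 3.6. The largest spacing of $N$ uniform points has order $(\log N)/N$. By part (1), the kink ignores a planted hole that is wider by a factor $N^{\theta/2+o(1)}$. Its position is governed by the fluctuations of the roughly $N^\theta$ samples in a window of length $h$.

## 4 Proof of the Main Theorems

For a nonempty set $\mathcal Y$ of at most $N$ points, define
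$$B(z)=e^{Nh/2}\prod_{y\in\mathcal Y}b(z-y),\qquad B_y(z)=B(z)/b(z-y).$$
Lifting points and arcs to $\mathbb R$ only affects overall signs. Put $\Gamma=A\sqrt{Nh\log N}$, where $A$ is a constant.

**Definition 4.1.** Let $J=[\xi-\rho,\xi+\rho]$ and $\kappa\ge\max\{1/N,\ \rho h^{-1}\log^2N\}$. The set $\mathcal Y$ has a *$(\rho,\kappa)$-peak at $\xi$* if:

(P1) $\|B_y\|_\infty\le e^\Gamma$ and $|B_y(y)|\ge e^{-\Gamma}$ for all $y\in\mathcal Y$;

(P2) $\sup_{\mathbb T\setminus J}|B|\le e^{-\log^2N}\|B\|_1$;

(P3) $|\int_JB|\ge\kappa\|B\|_1$.

The first lemma is deterministic. The other two supply its hypothesis, for a suitable $A$.

**Lemma 4.2.** *Fix $A$, and let $\varepsilon_N=e^{-\frac12\log^2N}$. If $\mathcal Y$ has a $(\rho,\kappa)$-peak at $\xi$, then for all $T\in[e^{\alpha N^\theta},\infty]$,*
$$\|\hat u_T-u^\xi\|_\infty\le C(\rho/\kappa+\varepsilon_N),\qquad \sup_{\mathbb T\setminus J}|\hat u_T''-f|\le\varepsilon_N,\qquad L(\hat u_T)\ge\frac1\rho\Big(\int f\Big)^2.$$

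**Lemma 4.3.** *With high probability, $\{Y_1,\dots,Y_N\}$ has a $(\rho,\kappa)$-peak at $\xi_N$, with $\rho=N^{-1}\log^{41}N$ and $\kappa=\exp(-\log^{2/3}N)$.*

**Lemma 4.4.** *Let $\mathcal Y$ be as in Theorem 3.5. If $\gamma<1$, the conclusion of Lemma 4.3 holds for $\mathcal Y$. If $\gamma>1$, then for each fixed $s\in(0,1)$, w.h.p. $\mathcal Y$ has an $(s\delta,\frac12)$-peak at $0$.*

The proofs are in Appendices A, B and C.

*Remark* 4.5. Blaschke products are the classical extremal functions for recovery in Hardy spaces [8, 9]. Elements of $\mathcal H$ need not be analytic. We replace the logarithm of the Fourier weight by its tangent line at frequency $N/2$. This gives a Hardy space on a strip that shrinks with $N$. For residuals vanishing on $\mathcal Y$, the replacement costs only a power of $N$, and a division argument removes that loss.

*Proof.* **(of Theorems 3.3 and 3.5)** In Lemma 4.3, both $\rho$ and $\rho/\kappa$ equal $N^{-1+o(1)}$. Lemma 4.2 therefore gives Theorem 3.3. Combined with Lemma 4.4, it gives Theorem 3.5, where in part (2) we choose $s<\min\{1,(\int f)^2\}$. $\square$

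## 5 Results on PINN

Consider the one-hidden-layer network of [1], with input $X=(\cos x,\sin x)$, activation $\sigma=\tanh$, and mirrored standard Gaussian initialization. Its neural tangent kernel is [1, (147)]
$$1+\mathbb E\big[\sigma(W\!\cdot\! X+W_0)\sigma(W\!\cdot\! X'+W_0)\big]+(1+X\!\cdot\! X')\,\mathbb E\big[\sigma'(W\!\cdot\! X+W_0)\sigma'(W\!\cdot\! X'+W_0)\big], \tag{4}$$
where $(W,W_0)\sim N(0,I_3)$.

**Lemma 5.1.** *The kernel (4) has $\lambda_n\asymp(1+|n|)\exp\big(-\frac32(\pi|n|)^{2/3}\big)$.*

*Proof.* See Appendix D. $\square$

**Theorem 5.2. (Overtrained tanh PINN)** *Let $T_N\ge\exp(\frac32(\pi N)^{2/3})$ be finite. If the width grows sufficiently fast with $N$, then Theorems 3.3 and 3.5 hold for the network trained by gradient flow until time $T_N$, with*
$$h=(\pi/2)^{2/3}N^{-1/3},\qquad \delta_N=\sqrt{42\,\zeta(3)}\,(\pi/2)^{1/3}N^{-2/3}(\log N)^{-1/2}.$$

*Proof.* Assumption 3.1 holds with $\alpha=\frac32\pi^{2/3}$, $\theta=\frac23$ and $\beta=1$. We use [1, Lemma 5.6], as applied to the circle in [1, Sections 5.1 and 5.2]. It states that, for fixed sample size and time, the network and its Laplacian converge in probability to those of the kernel flow as the width grows. The convergence is uniform in $x$ and in the sample positions.

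For each $N$, take the width so large that both differences are at most $e^{-N}$ with probability $1-1/N$. An error of this size does not affect the proof in Section 4. $\square$

### 5.1 A Positive Example

The experiment illustrating inconsistency in [1, Appendix I.3] uses a grid without the puncture and a fixed training time. Longer training reverses its outcome.

**Proposition 5.3.** *Suppose that Assumption 3.1 holds, $f=2$, and $\mathcal Y=\{2\pi j/N:1\le j<N\}$. Then $\|\hat u_\infty-u^*\|_\infty\le C/N$ and $L(\hat u_\infty)\ge N$.*

### 5.2 A Negative Example

Finite smoothness does not produce condensation.

**Proposition 5.4.** *Let $\lambda_n\asymp(1+|n|)^{-2s-4}$ for an integer $s\ge1$, let $f=2$, and let $\mathcal Y=\{Y_1,\dots,Y_N\}$. Then $\|\hat u_\infty''\|_{L^{3/2}}$ is bounded in probability. Hence $\hat u_\infty$ is tight in $C^1(\mathbb T)$, and none of its limits in law has a kink.*

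Both propositions are proved in Appendix E.

## 6 Discussions and Conclusion

An overtrained wide tanh PINN can reproduce a singularity that its population loss forbids. The collocation points decide where the singularity appears, and a hole of vanishing width is enough to place it correctly.

The results concern noiseless data, one dimension and the kernel regime. They require very long gradient flow, or a direct computation of the minimum-norm interpolant. We do not treat the critical case $\gamma=1$, and we do not know whether the residual condenses in higher dimensions.

## References

[1] Y. Cheng, Z. Chen, Q. Lin. Consistency of physics-informed neural networks for second-order elliptic equations. NeurIPS, 2025.

[2] N. Doumèche, G. Biau, C. Boyer. On the convergence of PINNs. arXiv:2305.01240.

[3] A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017.

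[4] N. T. Andersen, T. Matsubara. PINNs failure modes are overfitting. arXiv:2605.30910.

[5] T. Luo, Q. Zhou. On residual minimization for PDEs: failure of PINN, modified equation, and implicit bias. arXiv:2310.18201.

[6] J. Bona-Pellissier, G. Meanti, M. Santacesaria, L. Rosasco. PIKS: universal physics-informed kernel methods. arXiv:2607.27062.

[7] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.

[8] S. D. Fisher, C. A. Micchelli. The $n$-width of sets of analytic functions. Duke Math. J. 47, 1980.

[9] K. Yu. Osipenko. *Optimal Recovery of Analytic Functions.* Nova Science, 2000.

[10] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete 32, 1975.

[11] G. H. Tucci, P. A. Whiting. Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices. J. Theoret. Probab. 27, 2014.

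[12] S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.

[13] M. Murray, H. Jin, B. Bowman, G. Montúfar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844.

# A Proof of Lemma 4.2

By scaling, assume $\int f=1$.

## A.1 Reduction to a Hardy space

For $t\ge0$, put
$$\varphi(t)=\frac\alpha2\big(t^\theta-(N/2)^\theta\big)+\frac{4-\beta}2\log\frac{1+t}{1+N/2},\qquad \psi(t)=h(t-N/2).$$
Define $\|g\|_\varphi^2=\sum e^{2\varphi(|n|)}|g_n|^2$, and define $\|g\|_\psi$ likewise. Let $M=10\Gamma/h$, so that $M=o(N)$ and $hM^2/N=O(\log N)$.

The function $\psi$ is the tangent at $N/2$ to the first term of $\varphi$. Concavity and Taylor's formula give
$$\begin{aligned}&\varphi\le\psi+C\ \text{ on }[0,\infty),&&\psi-\varphi\le C\log N\ \text{ for }|t-N/2|\le M,\\ &\varphi'\ge h/2\ \text{ on }(0,N],&&\psi-\varphi\ge cNh\ \text{ on }[N,\infty).\end{aligned} \tag{5}$$

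Let $\mathcal I$ be the space of periodic functions that vanish on $\mathcal Y$ and are holomorphic near the closed strip $|\operatorname{Im}z|\le h$. Each $g\in\mathcal I$ equals $Br$, where $r$ is holomorphic and periodic or antiperiodic. Since $|B|=e^{Nh/2}$ on the edges of the strip, Parseval's identity and Cauchy–Schwarz give
$$\|g\|_\psi^2\asymp\int\big(|r(x+ih)|^2+|r(x-ih)|^2\big),\qquad \sup_{|\operatorname{Im}z|\le h/2}|r|\le Ch^{-1/2}\|g\|_\psi. \tag{6}$$
By (P1), $\|B\|_\infty\le e^\Gamma$. Also $\|B\|_1\ge1$, by Jensen's inequality and the identity $\int\log|b|=-h/2$ in (10) below.

**Lemma A.1.** *There is $C_0$ with the following property. If $q$ vanishes on $\mathcal Y$ and $\|q\|_\varphi\le1$, then some $g\in\mathcal I$ satisfies*
$$\|g\|_\varphi\le2,\qquad\|g\|_\psi\le N^{C_0},\qquad\|q-g\|_\infty\le e^{-\Gamma}.$$

*Proof.* Let $\chi_y=B_y/B_y(y)$, multiplied by $e^{i(z-y)/2}$ if needed for periodicity. It equals $1$ at $y$ and vanishes at the other samples. By (P1) and (5), its uniform norm, $\psi$-norm and $\varphi$-norm are at most $Ce^{2\Gamma}$.

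Let $P$ be the Fourier sum of $q$ over $|n|\le N/2+M$. By Cauchy–Schwarz and (5),
$$\|q-P\|_\infty\le CNe^{-\varphi(N/2+M)}\le e^{-9\Gamma}.$$
Set $g=P-\sum_yP(y)\chi_y\in\mathcal I$. The correction is at most $e^{-6\Gamma}$ in all three norms. This proves the first and third bounds.

Splitting $P$ at frequency $N/2-M$ gives $\|g\|_\psi\le N^C+e^{-10\Gamma}\|q\|_\infty$. By (6), $\|q\|_\infty\le1+Ch^{-1/2}e^\Gamma\|g\|_\psi$. Substitute this and absorb the last term. $\square$

Put $\|g\|_*=\|g\|_\varphi+N^{-C_0}\|g\|_\psi$.

**Lemma A.2.** *If $g\in\mathcal I$, $g(w)=0$ and $|\operatorname{Im}w|\le h/4$, then $\tilde g=g/(1-e^{i(z-w)})$ satisfies $\|\tilde g\|_*\le C_1h^{-1}\|g\|_*$, for a constant $C_1\geq1$.*

*Proof.* Up to a factor of two, $\|g\|_*$ is the $\ell^2$ norm of $\Omega(|n|)g_n$, where $\Omega=\max\{e^\varphi,N^{-C_0}e^\psi\}$. By (5), $\Omega(t+j)\ge e^{hj/2}\Omega(t)$ for all $t,j\ge0$.

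Solving $g_n=\tilde g_n-e^{-iw}\tilde g_{n-1}$ gives
$$\tilde g_n=-\sum_{j\ge1}e^{ijw}g_{n+j}\quad(n\ge0),\qquad \tilde g_n=\sum_{j\ge0}e^{-ijw}g_{n-j}\quad(n<0).$$
Apply Young's inequality with the sequence $e^{-hj/4}$. $\square$

## A.2 A residual with large mean

Let $S=\sup\{\max_J|g/B|:g\in\mathcal I,\ \|g\|_*\le1\}$. Testing with $r=1$ or $r=e^{iz/2}$, and using (6), gives $c\le S\le N^{C_0+1}$.

**Lemma A.3.** *Some $g\in\mathcal I$ satisfies $\|g\|_*\le1$ and $|\int g|\ge\frac14\kappa S\|B\|_1$.*

*Proof.* Choose $g=Br$ and $x_0\in J$ with $\|g\|_*\le1$ and $|r(x_0)|\ge S/2$.

We claim that $r$ has no zero $w$ with $|w-x_0|\le h/(5C_1)$. Otherwise the function $\tilde g$ of Lemma A.2 belongs to $\mathcal I$, and
$$\frac{C_1S}h\ge|(\tilde g/B)(x_0)|\ge\frac{S/2}{2|w-x_0|}\ge\frac{5C_1S}{4h},$$
which is impossible.

Thus $\log(r/r(x_0))$ is holomorphic on this disc. By (6), its real part is at most $C\log N$. The Borel–Carathéodory inequality gives
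$$|r/r(x_0)-1|\le C\rho h^{-1}\log N\le\kappa/4\quad\text{on }J.$$
By (P2) and (P3), $|\int g|\ge(\frac38\kappa S-N^{C_0+1}e^{-\log^2N})\|B\|_1$, which suffices. $\square$

## A.3 Conclusion

Put $\Lambda=e^{-\varphi(0)}$. If $u(0)=0$, then $|u_0|\le\sum_{n\ne0}|u_n|$, and hence $\|u\|_{\mathcal H}\asymp\Lambda\|u''\|_\varphi$.

**The case $f=1$, $T=\infty$.** Let $q=1-\hat u_\infty''$. It has mean one and vanishes on $\mathcal Y$. Conversely, each real function with these properties and finite $\varphi$-norm is the residual of an interpolant. Comparing with the real part of $g/\int g$, we obtain
$$\|q\|_\varphi\le C\|g\|_\varphi\Big/\Big|\int g\Big|\qquad\text{for every $g$ vanishing on $\mathcal Y$}. \tag{7}$$
By Lemma A.3,
$$\|q\|_\varphi\le\frac C{\kappa S\|B\|_1}\le CN. \tag{8}$$

Apply Lemma A.1 to $q/\|q\|_\varphi$. Its approximant has $*$-norm at most $3$. Therefore $|q|\le\|q\|_\varphi(3S|B|+e^{-\Gamma})$ on $J$. The same bound holds elsewhere with $N^{C_0+1}$ in place of $S$. Using (8) and (P2),
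$$\int_J|q|\le C/\kappa,\qquad\sup_{\mathbb T\setminus J}|q|\le N^Ce^{-\log^2N}. \tag{9}$$
Now $\hat u_\infty(x)=\int(G(x-y)-G(-y))q(y)$, with integration in $y$. Since $G$ is Lipschitz and $\int q=1$, (9) proves the first two claims in this case.

**General $f$.** The function $v$ of Section 2.1 is analytic, so it belongs to $\mathcal H$. Its minimum-norm interpolant is an orthogonal projection of $v$. The interpolation error $e$ therefore satisfies $e(0)=0$, $e''|_{\mathcal Y}=0$ and $\|e''\|_\varphi\le C/\Lambda$. Lemma A.1 and (6) give $\|e\|_{C^2}\le Ce^{2\Gamma}/\Lambda\le e^{-\Gamma}$. The two claims follow by linearity.

**Finite $T$.** The functions $\operatorname{Re}(\chi_y-q\int\chi_y)$ have mean zero and take the same values on $\mathcal Y$ as $\chi_y$. Integrating them twice and adding constants gives a right inverse of $\mathsf S$, with norm at most $R=\Lambda e^{3\Gamma}$. By (3),
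$$\|\hat u_T-\hat u_\infty\|_{C^2}\le CRe^{-2T/R^2}.$$
Since $R^2=\exp((2^{-\theta}+o(1))\alpha N^\theta)$, this is at most $e^{-\Gamma}$ for $T\ge e^{\alpha N^\theta}$.

Finally, $\int_J(f-\hat u_T'')\ge1-\varepsilon_N$, and $J$ has measure $\rho/\pi$. Cauchy–Schwarz gives the bound on $L$. $\square$

# B Proof of Lemma 4.3

Write $\ell=\log N$, and let
$$\omega(x)=-\log|b(x)|=\sum_{k\in\mathbb Z}\log\coth(a|x-2\pi k|),$$
where the sum uses the absolute value on $\mathbb R$. We have $\log\coth t=2\sum_{j\text{ odd}}e^{-2jt}/j$ and $\int_0^\infty\log^2\coth t\,dt=\frac74\zeta(3)$. These identities give
$$\omega_n=\frac{\tanh(hn)}{2n},\qquad\int\omega=\frac h2,\qquad\int\omega^2\sim\frac{7\zeta(3)}{\pi^2}h. \tag{10}$$
The function $\omega$ is even and convex on $(0,2\pi)$, so it decreases on $(0,\pi]$. There it equals $\log\coth(ax)+O(e^{-1/h})$.

By Chernoff and union bounds, the following *counting event* has probability $1-O(1/N)$. Every arc of length $s\ge\ell/N$ contains at most $CNs$ samples, and all spacings lie between $N^{-3}$ and $C\ell/N$.

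## B.1 Gaussian approximation

Let $\tilde\omega=\min\{\omega,\omega(N^{-3})\}$. It lies in $[0,3\ell]$ and has total variation at most $6\ell$. Put
$$V(x)=Nh/2-\sum_j\tilde\omega(x-Y_j).$$
On the counting event,
$$\log|B|\le V,\qquad\log|B_y|\le V+3\ell,\qquad\log|B_y(y)|\ge V(y). \tag{11}$$
The first inequality is an equality outside a set of length at most $2N^{-2}$.

We compare $V$ with a functional of a Brownian bridge; see [11] for this idea for polynomials with independent roots. The Komlós–Major–Tusnády theorem [10] provides, on an enlarged probability space, a standard Brownian bridge $\mathbb B$ such that w.h.p.
$$\sup_{0\le t\le1}\big|\#\{j:Y_j\le2\pi t\}-Nt-\sqrt N\,\mathbb B(t)\big|\le C\ell.$$
Let $Z(x)=-\sqrt N\int_0^1\omega(x-2\pi t)\,d\mathbb B(t)$. This centered Gaussian process has covariance $N\sum_{n\ne0}\omega_n^2e^{in(x-x')}$.

We use $Z$ only on the grid $2\pi\mathbb Z/N$, and write $[x]$ for a grid point nearest to $x$. Put
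$$H=\pi^{-1}\sqrt{14\zeta(3)(1-\theta)Nh\ell}\ \sim\ \sqrt{2\operatorname{Var}Z(0)\,\log(1/h)}.$$

**Lemma B.1.** *With high probability:*

*(a) $|V(x)-Z([x])|\le C\ell^2$ for all $x$;*

*(b) on the grid, $|Z|\le CH$ and $|Z(x)-Z(x')|\le C\sqrt{N\ell|x-x'|}$;*

*(c) $\max Z=(1+o(1))H$, and $\max_{|x|\le2h\ell^2}|Z(x)|=o(H)$.*

*Proof.* (a) Replacing $\omega$ by $\tilde\omega$ changes $N\int\omega$ by $o(1)$. It changes each $Z(x)$ by a variable of variance $O(N^{-2})$, hence w.h.p. by at most one on the whole grid. Integration by parts against the coupling proves the bound on the grid.

Each arc of length $2\pi/N$ contains $O(\ell)$ samples. The variation bound on $\tilde\omega$ therefore gives $|V(x)-V([x])|\le C\ell^2$.

(b) By (10), increments have variance at most $CN|x-x'|$. Apply Gaussian tail bounds and a union bound.

(c) By (b), we may restrict to a subgrid of spacing comparable to $h/\ell^2$, with error $o(H)$. It has $O(\ell^2/h)$ points, of which $O(\ell^4)$ lie in $|x|\le3h\ell^2$. Union bounds give both upper estimates.

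For the lower estimate, take $c/(h\ell^2)$ grid points at mutual distances at least $h\ell^2$. Their covariances are at most $N(h\,\omega(h\ell^2/2)-h^2/4)<0$. By Slepian's inequality, their maximum stochastically dominates that of independent Gaussians with the same variance. $\square$

Together with (11), this proves (P1). Integrating over the grid cell of a maximizer of $V$ also gives
$$\log\|B\|_1=\max V+O(\ell^2)=(1+o(1))H. \tag{12}$$

## B.2 Uniqueness of the peak

**Lemma B.2.** *With high probability, $\{V\ge\max V-3\ell^3\}\subset J=[\xi_N-\rho,\xi_N+\rho]$.*

*Proof.* We use Gaussian integration by parts for a Gibbs measure, as in spin glass theory [12]. Let $p(x)\propto e^{Z(x)/\ell^3}$ be a probability measure on the grid. For $1\le R\le Nh$, let $\Theta_R$ be the $p\otimes p$-measure of $\{|x-x'|\ge R/N\}$.

Let $Z_R$ be the part of the Fourier series of $Z$ with $|n|\ge n_0=\lceil N/R\rceil$. It is independent of $Z-Z_R$ and has variance at most $CR$. For $1/n_0\le s\le\pi$,
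$$\sum_{n_0\le n<11n_0}(1-\cos ns)\ge10n_0-\frac1{\sin(s/2)}\ge6n_0.$$
Since $\omega_n\asymp1/n$ for $n\ge n_0$, it follows that
$$d(x,x')^2:=\mathbb E(Z_R(x)-Z_R(x'))^2\ge cR\quad\text{when }|x-x'|\ge R/N.$$
Integration by parts in $Z_R$ gives
$$\frac1{2\ell^3}\,\mathbb E\sum_{x,x'}p(x)p(x')d(x,x')^2=\mathbb E\sum_xp(x)Z_R(x)\le\mathbb E\max Z_R\le C\sqrt{R\ell}.$$
Hence $\mathbb E\Theta_R\le C\ell^{7/2}R^{-1/2}$.

Take $R=\ell^8$. Then w.h.p. $\frac12\le1-\Theta_R\le R\max p$. Consequently every grid point with $Z\ge\max Z-4\ell^3$ has weight at least $c\ell^{-8}$.

Next take $R=\ell^{40}$. Then w.h.p. $\Theta_R=o(\ell^{-16})$, so any two such points are within $\ell^{40}/N$ of each other. By (11) and (12), $V(\xi_N)\ge\max V-C\ell^2$. Lemma B.1(a) completes the proof. $\square$

By (11) and (12), condition (P2) holds, even with the factor $e^{-2\ell^3}$.

## B.3 Absence of cancellation

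It remains to prove (P3). We resample a short block of consecutive points.

Let $k=2\lceil\sqrt\ell\,\rceil$. For each $j$, let $I_j$ be the arc from $Y_j$ to the $(k+1)$-st following sample, and write $|I_j|$ for its length. Its $k$ interior samples $y_1,\dots,y_k$ divide it into $k+1$ arcs. Call the middle one $Q_j$.

Put $J_j=[Y_j-3\rho,Y_j+3\rho]$ and $P_j(x)=\prod_i(x-y_i)$, using lifts to $\mathbb R$. Define $B^j$ and $V^j$ by omitting $y_1,\dots,y_k$ from $B$ and $V$.

Condition on $Y_j$ and the other samples outside the interior of $I_j$. Listed in random order, the $y_i$ are then independent and uniform on $I_j$. With $\epsilon=\ell^{-50}$, we claim that
$$\max_{Q_j}|P_j|\le e^{-k/2}\inf_{\mathbb R\setminus I_j}|P_j|,\qquad \Big|\int_{J_j}B^jP_j\Big|\ge(\epsilon|I_j|)^k\Big|\int_{J_j}B^j\Big|, \tag{13}$$
except with conditional probability at most $Ce^{-ck}+2k\epsilon$.

For the first inequality, rescale $I_j$ to $[-1,1]$. The infimum is the smaller of $|P_j(\pm1)|$. For uniform $y$,
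$$\mathbb E\log|1\pm y|=\log2-1>-0.31,\qquad\mathbb E\log(|y|+0.01)<-0.94.$$
Also $Q_j\subset[-0.01,0.01]$, except with probability $Ce^{-ck}$. Chernoff bounds prove the inequality.

For the second, let $F_i=\int_{J_j}B^j\prod_{i'\le i}(x-y_{i'})$. This is affine in $y_i$ with slope $-F_{i-1}$. Thus $|F_i|<\epsilon|I_j||F_{i-1}|$ has conditional probability at most $2\epsilon$. This proves the claim.

Let $E_j$ be the event $\{V^j\ge\max V^j-\ell^3\}\subset J_j$. It depends only on the conditioned samples. Since $0\le V^j-V\le3k\ell\le\ell^3$, it forces the maximizers of $V$ to lie in $J_j$. On the counting event, at most $CN\rho$ of the $E_j$ can therefore occur. Hence $\sum_j\mathbb P(E_j)\le C\ell^{41}$. Because $\ell^{41}(e^{-ck}+k\epsilon)\to0$, w.h.p. (13) holds for every $j$ for which $E_j$ occurs.

At most $CN\rho$ arcs $Q_j$ meet $J$. By (P2), one of them satisfies $\int_{Q_j}|B|\ge\|B\|_1/(CN\rho)$. Fix this $j$. Since $|I_j|=o(\rho)$, we have $I_j\cup J\subset J_j$. Lemma B.2 then shows that $E_j$ occurs. Moreover,
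$$B=\pm a^kB^jP_j\,(1+O(k\rho/h))\quad\text{on }J_j. \tag{14}$$
Thus $\int_{J_j}|B^jP_j|\le CN\rho\int_{Q_j}|B^jP_j|$. The first inequality in (13) now gives
$$\int_{J_j\setminus I_j}|B^j|\le CN\rho\,e^{-k/2}\int_{Q_j}|B^j|\le\frac12\int_{I_j}|B^j|.$$
The function $B^j$ has constant sign on $I_j$. The second inequality in (13) therefore yields
$$\Big|\int_{J_j}B^jP_j\Big|\ge\frac{(\epsilon|I_j|)^k}2\int_{I_j}|B^j|\ge\frac{\epsilon^k}2\int_{Q_j}|B^jP_j|\ge\frac{\epsilon^k}{CN\rho}\int_{J_j}|B^jP_j|.$$
The last factor is $e^{-O(\sqrt\ell\log\ell)}$, which is much larger than both $\kappa$ and $k\rho/h$. By (14) and (P2), $|\int_JB|\ge2\kappa\|B\|_1$. $\square$

# C Proof of Lemma 4.4

Let $B^\delta$ and $V^\delta$ be formed from the retained samples. Put
$$m=N\delta/\pi\asymp\sqrt{Nh/\ell},\qquad D(x)=\frac N{2\pi}\int_{-\delta}^\delta\omega(x-y)\,dy.$$
By Bernstein's inequality, w.h.p. the counting function of the samples in $[-\delta,\delta]$ is uniformly within $C\sqrt{m\ell}$ of its mean. Integration by parts and Lemma B.1(a) give
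$$V^\delta(x)=Z([x])+D(x)+o(m)\quad\text{uniformly in }x. \tag{15}$$

The function $D$ is even and decreases on $[0,\pi]$. For $|x|\le2\delta$ we have $\omega(x)=-\log(a|x|)+o(1)$. Since $-\log(a\delta)\sim\theta\ell/2$,
$$D(0)=m\big(1-\log(a\delta)+o(1)\big)=(\gamma+o(1))H.$$
Uniformly for $0\le s<1$, direct integration also gives
$$D(0)-D(s\delta)=\tfrac m2\big[(1+s)\log(1+s)+(1-s)\log(1-s)+o(1)\big]. \tag{16}$$
Finally, $D(h/\ell^3)=O(m\log\ell)=o(H)$.

The relations (11) hold for the retained samples. Hence (15) proves (P1), for a larger $A$.

**The case $\gamma<1$.** On $|x|\le h\ell^2$, Lemma B.1(c) gives $\log|B^\delta|\le(\gamma+o(1))H$. By (12), $|B^\delta|\le e^{-cH}\|B\|_1$ there.

On the complementary arc, $B^\delta/B$ has constant sign and modulus $1+O(1/N)$. Since $\xi_N$ is uniform, this arc contains $J$ w.h.p. The stronger forms of (P2) and (P3) proved in Appendix B therefore imply (P2) and (P3) for $B^\delta$.

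**The case $\gamma>1$.** Integrating over $|x|<\pi/N$ and using (15) and (16) gives
$$\log\|B^\delta\|_1\ge Z(0)+D(0)-o(m)=(\gamma+o(1))H.$$
For $s\delta\le|x|\le h/\ell^3$, Lemma B.1(b) gives $|Z([x])-Z(0)|\le C\sqrt{Nh}/\ell=o(m)$. By (16), for some $c_s>0$,
$$\log|B^\delta(x)|\le\log\|B^\delta\|_1-c_sm.$$
For $|x|\ge h/\ell^3$, we have $\log|B^\delta(x)|\le(1+o(1))H$.

These bounds prove (P2) with $J=[-s\delta,s\delta]$. Since $B^\delta$ has constant sign on $J$, (P3) follows with $\kappa=\frac12$. Also $\delta\ell^2/h\to0$, as Definition 4.1 requires. $\square$

# D Proof of Lemma 5.1

We use the Hermite expansion of the kernel, as in [13]. The two preactivations in (4) have variance $2$ and correlation $\varrho=\cos^2((x-x')/2)$, and $1+X\cdot X'=2\varrho$. Let $\mu_k$ be the normalized Hermite coefficients of $\tanh(\sqrt2z)$. Then the kernel equals $1+\sum_k(1+k)\mu_k^2\varrho^k$. Hence $\lambda_0>0$, and for $n\ge1$,
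$$\lambda_n=\sum_{k\ge n,\ k\text{ odd}}(1+k)\mu_k^2\,4^{-k}\binom{2k}{k+n}.$$

The identity $\tanh t=\int_0^\infty\sin(\nu t)/\sinh(\pi\nu/2)\,d\nu$ and Gaussian integration by parts give, for odd $k$,
$$|\mu_k|=\frac{2^{k/2}}{\sqrt{k!}}\int_0^\infty\frac{\nu^ke^{-\nu^2}}{\sinh(\pi\nu/2)}\,d\nu.$$
The density proportional to $\nu^ke^{-\nu^2}$ has mode $\sqrt{k/2}$, and its logarithm has second derivative at most $-2$. Under it, every fixed exponential moment of $|\nu-\sqrt{k/2}|$ is bounded uniformly in $k$. The range $\nu\le1$ contributes $O(1)$ to the integral. The integral is therefore comparable to $(\frac{k-1}2)!\,e^{-\frac\pi2\sqrt{k/2}}$. By Stirling's formula,
$$(1+k)\mu_k^2\asymp k^{1/2}e^{-\pi\sqrt{k/2}}.$$

Next, with $t_j=(2j-1)/(2k+1)$,
$$4^{-k}\binom{2k}{k+n}\asymp k^{-1/2}\prod_{j=1}^n\frac{1-t_j}{1+t_j}.$$
The product is at most $Ce^{-n^2/k}$ for all $k\ge n$. It is at least $e^{-n^2/k-Cn^4/k^3}$ for $k\ge2n$.

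Substitute $k=2\pi^{-2/3}n^{4/3}t$. Then
$$\pi\sqrt{k/2}+n^2/k=(\pi n)^{2/3}\Big(\sqrt t+\frac1{2t}\Big).$$
The bracket has a unique nondegenerate minimum $3/2$ at $t=1$, near which $n^4/k^3$ is bounded. Laplace's method gives $\lambda_n\asymp n^{4/3}n^{-1/3}e^{-\frac32(\pi n)^{2/3}}$. $\square$

# E Proofs of the Examples

In both proofs, $q=1-\hat u_\infty''/2$.

*Proof.* **(of Proposition 5.3)** The function $\sum_{-N/2<n\le N/2}e^{inx}$ has mean one and vanishes on $\mathcal Y$. Inequality (7) does not require a peak, so $\|q\|_\varphi^2\le CN$. Hence
$$\sum_{|n|\ge N/2}|q_n|^2\le CN,\qquad\sum_{|n|\ge3N/4}|q_n|\le e^{-cN^\theta}.$$
Since $q$ vanishes on $\mathcal Y$, the aliased sum $\sum_jq_{n+jN}$ does not depend on $n$. Taking $n=0$ shows that it equals $1+O(e^{-cN^\theta})$.

It follows that $q_n=1+O(e^{-cN^\theta})$ for $|n|\le N/4$, and that $|q_n|\le2+|q_{n\mp N}|$ for $N/4<\pm n<N/2$. Thus $\sum|q_n|^2\le CN$. By Cauchy–Schwarz,
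$$\|\hat u_\infty-u^*\|_\infty\le4\sum_{n\ne0}\frac{|q_n-1|}{n^2}\le\frac CN.$$
Finally, $L(\hat u_\infty)=4\sum|q_n|^2\ge N$. $\square$

*Proof.* **(of Proposition 5.4)** Here (7) holds with the $H^s$ norm. W.h.p. at least $cN$ spacings exceed $1/N$. Place a rescaled copy of a fixed nonnegative bump, of height one and width $1/N$, in each of them. The sum has mean at least $c$ and $H^s$ norm at most $CN^s$. Therefore $\|q\|_{H^s}\le CN^s$.

Let $A_j$ be the arc from $Y_j$ to the $s$-th following sample, and let $\Delta_j$ be its length. Rolle's theorem gives $\sup_{A_j}|q|\le C\Delta_j^{s-1/2}\|q^{(s)}\|_{L^2(A_j)}$. These arcs cover the circle $s$ times, so Hölder's inequality gives
$$\int|q|^{3/2}\le C\Big(\sum_j\Delta_j^{6s+1}\Big)^{1/4}\|q\|_{H^s}^{3/2}.$$
Since $\mathbb E\sum_j\Delta_j^{6s+1}\le CN^{-6s}$, the right side is bounded in probability. Tightness follows from $\hat u_\infty(0)=0$ and the compact embedding of $W^{2,3/2}(\mathbb T)$ in $C^1(\mathbb T)$. $\square$
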